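# Sharp Convergence Criteria for Entropic Gradient Flow Schemes with Rough Costs and on Unstructured Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic regularization turns each step of the JKO scheme into a matrix scaling problem. In computations, the time step $\tau$ is often far smaller than both the blur length $\sqrt\varepsilon$ and the mesh size $h$. This article gives necessary and sufficient conditions for convergence that cover this range. We treat nonlinear drift-diffusion equations on a bounded convex domain, with bounded data and $\varepsilon=o(\tau)$. Convergence is in $L^1$, locally uniformly in time, and up to subsequences unless the limit equation has a unique solution.

First, let $\tau^2\ll\varepsilon$ and let the cost be any symmetric function comparable to the squared distance above the scale $\sqrt\varepsilon$. The scheme converges to the equation with mobility matrix $A(x)$ if and only if the Dirichlet forms of the entropic self-coupling of Lebesgue measure $\Gamma$-converge to the form with matrix $A(x)$. Such a matrix always exists along a subsequence. Second, for a continuous Finsler metric that is not Riemannian, the scheme converges to the Finsler gradient flow if and only if $\varepsilon=o(\tau^2)$. Third, the fully discrete Euclidean scheme converges to the intended equation on arbitrary meshes if $h=o(\sqrt\varepsilon+\tau)$. On quasi-uniform meshes this condition is also necessary.

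## 1. Introduction

### 1.1. Motivation

The scheme of Jordan, Kinderlehrer and Otto (JKO) [16] solves
$$\partial_t\rho=\operatorname{div}\big(\rho\,\nabla(u'(\rho)+v)\big)\tag{1.1}$$
by implicit Euler steps in the Wasserstein metric. Peyré [27] made these steps cheap by adding an entropy penalty to the transport cost. His algorithm has three small parameters: the time step $\tau$, the regularization $\varepsilon$ and the mesh size $h$. Carlier, Duval, Peyré and Schmitzer [8] proved that its space-continuous version converges when $\varepsilon|\log\varepsilon|=O(\tau^2)$. They left the optimality of this condition open. They also observed that, on a grid, the evolution stops when $\varepsilon$ and $\tau$ are too small.

A typical run in [8] has $\tau=10^{-5}$, $\varepsilon=10^{-6}$ and grid spacing near $10^{-3}$. Thus $\tau^2\ll\varepsilon\ll\tau$, which we call the *diffusive regime*. There the plan of one step is almost symmetric: it spreads mass over a distance $\sqrt\varepsilon$, and the flow is a bias of order $\tau$. Rounding points to mesh nodes changes the cost by about $h\sqrt\varepsilon$, which can be much larger than the transport cost $\tau^2$ of a step. The algorithm is therefore not a small perturbation of the JKO scheme. Our aim is to determine what it computes.

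### 1.2. Related Work

*Entropic JKO schemes.* Baradat, Hraivoronska and Santambrogio [5] showed, on the flat torus with the heat kernel cost, that $\varepsilon=o(\tau)$ suffices and that $\varepsilon\sim\tau$ adds a linear diffusion. Baradat and Cherf [4] obtained rates under convexity assumptions. Both works are continuous in space and use Euclidean geometry.

*Discretization and oscillating costs.* For $\varepsilon=0$ on a Cartesian grid, Hraivoronska and Santambrogio [12] found the sharp condition $h=o(\tau)$. They explicitly leave the entropic scheme on a grid aside. Matthes and Söllner [21] treat discretized entropic steps at fixed $\tau$. Deng, Gao and Wang [11] homogenize the unregularized scheme at fixed $\tau$ and then let $\tau\to0$. Pinning of minimizing movements is a central theme of [6], and limits of linear random walks on tessellations are studied in [13].

*Tools.* Comparison principles for JKO steps are due to Jacobs, Kim and Tong [15] and, with entropy, to Léger and Sylvestre [18]. Deducing the convergence of a scheme from that of its resolvents is the method of Brezis and Pazy [7]. Entropic self-couplings appear as diffusion operators in [20] and in the metric tensor of [17]. Logarithmic means of conductances are familiar from [19]. We also use oscillating test functions [24] and Lipschitz truncation [1].

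### 1.3. Contribution

Throughout, the domain is bounded and convex, $u$ is superlinear with $u''>0$, $v$ is Lipschitz, the data are bounded and $\varepsilon=o(\tau)$. Vacuum is allowed. Convergence is meant as in Definition 2.5.

The first result (Theorem 3.1) describes the diffusive regime for every symmetric cost with two-sided quadratic bounds. No continuity, periodicity or consistency is assumed. The limit of the nonlinear scheme is determined by a linear object: the $\Gamma$-limit of the Dirichlet forms of the entropic coupling of Lebesgue measure with itself. In particular, the limiting velocity is always linear in the force, whatever the geometry of the cost.

The second result (Theorem 4.2) identifies the limit for continuous Finsler costs and every value of $\lim\varepsilon/\tau^2$. Unless the metric is Riemannian, the intended flow is obtained exactly when $\varepsilon=o(\tau^2)$. For these costs the condition of [8] is thus optimal up to the logarithm, and the improvement of [5] fails.

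The third result (Theorem 5.1) concerns the algorithm as it is implemented. It converges on arbitrary meshes if $h=o(\sqrt\varepsilon+\tau)$, and on quasi-uniform meshes only then. A suitable $\varepsilon$ therefore allows $h=o(\sqrt\tau)$, whereas the unregularized scheme needs $h=o(\tau)$. Proposition 5.3 computes the slowdown on a Cartesian grid in the diffusive regime.

### 1.4. Notation

The set $\Omega\subset\mathbb R^d$ is bounded, open and convex. Unmarked integrals in $x,y$ are over $\Omega$ or $\Omega^2$. We write
$$[f](x,y)=f(x)-f(y),\qquad (f\otimes f)(x,y)=f(x)f(y),\qquad Kf(x)=\int K(x,y)f(y)\,dy,$$
and $|q|_A^2=q\cdot Aq$. Most objects depend on an index $n\to\infty$, which is often suppressed, and statements are meant for large $n$. Constants $C$ do not depend on $n$.

## 2. The Entropic Scheme with a General Cost

### 2.1. Set-up

**Assumption 2.1 (Free Energy).** Let $F(\rho)=\int (u(\rho)+v\rho)$, where $v$ is Lipschitz and $u\in C([0,\infty))\cap C^2((0,\infty))$ satisfies $u(0)=0$, $u''>0$ and $u'(\infty)=\infty$.

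This includes $s\log s$ and $s^m/(m-1)$ for $m>1$. We set $u'(0)=u'(0^+)\ge-\infty$. The pressure $p(s)=su'(s)-u(s)$ is continuous and strictly increasing. For $\rho\in L^\infty_+$ put
$$\psi_\rho=u'(\rho)+v,\qquad \psi_\rho^\delta=u'(\rho\vee\delta)+v.$$
When $p(\rho)$ is a Sobolev function, $\nabla\psi_\rho$ stands for $\rho^{-1}\nabla p(\rho)+\nabla v$ on $\{\rho>0\}$.

**Definition 2.2 (Scheme).** A sequence of schemes consists of positive numbers $\tau\to0$ and $\varepsilon=o(\tau)$, bounded symmetric Borel costs $c=c_n$ on $\Omega^2$, and Borel potentials $v_n\to v$ uniformly. For $\mu\in L^\infty_+$, let $T\mu$ be the second marginal $\nu$ of the minimizer of
$$\frac1{2\tau}\iint(c+\varepsilon\log\gamma)\,\gamma+\int \big(u(\nu)+v_n\nu\big)\tag{2.1}$$
among densities $\gamma\ge0$ with first marginal $\mu$. Given $\rho_0$, set $\rho_n(t)=T^{\lfloor t/\tau\rfloor}\rho_0$. We write
$$\kappa=2\tau/\varepsilon\to\infty,\qquad \ell=\max\{\sqrt\varepsilon,\tau\}.$$

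**Assumption 2.3 (Rough Quadratic Cost).** We have $\|v_n-v\|_\infty\le C\ell$ and
$$C^{-1}|x-y|^2-C\ell^2\le c(x,y)\le C(|x-y|^2+\ell^2).$$

Meshes correspond to piecewise constant $c$ and $v_n$; see Section 5.

**Definition 2.4 (Limit Equation).** A *Hamiltonian* is a function $H(x,q)$, measurable in $x$, convex and even in $q$, with $H(x,0)=0$ and $C^{-1}|q|^2-C\le H\le C|q|^2+C$. A *weak solution* of the no-flux problem
$$\partial_t\rho=\operatorname{div}(\rho\,\xi),\qquad \xi\in\partial_qH(x,\nabla\psi_\rho)\tag{E$_H$}$$
is a bounded $\rho\in C([0,\infty);L^1_+)$ with $p(\rho)\in L^2_{\rm loc}([0,\infty);H^1)$, for which some field $\xi$ satisfies the inclusion $\rho$-a.e. and, for all $t$ and $\zeta\in H^1(\Omega)$,
$$\int\zeta(\rho_0-\rho_t)=\int_0^t\!\!\int\rho\,\xi\cdot\nabla\zeta,\qquad F(\rho_t)+\int_0^t\!\!\int\rho\,\xi\cdot\nabla\psi_\rho\le F(\rho_0).\tag{2.2}$$

Equation (1.1) is the case $H=|q|^2/2$.

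**Definition 2.5 (Convergence).** The schemes *approximate* (E$_H$) if, for every $\rho_0\in L^\infty_+$, every subsequence of $(\rho_n)$ has a further subsequence that converges in $L^1(\Omega)$, locally uniformly in time, to a weak solution with datum $\rho_0$.

If that solution is unique, the whole sequence converges.

### 2.2. Preliminary Results

Let $K$ be a constant multiple of $e^{-c/\varepsilon}$. The rest of Section 2 uses only the following property: there are numbers $\Xi=\Xi_n\ge2$ with $\log\Xi=o(\kappa)$ such that
$$\Xi^{-1}\le K1\le\Xi,\qquad Kb\le\Xi\,\|b\,Kb\|_\infty^{1/2}\quad\text{for all }b\in L^\infty_+.\tag{2.3}$$

Under Assumption 2.3 we take $K=\ell^{-d}e^{-c/\varepsilon}$. If $U$ is the intersection of $\Omega$ with a cube of side $\ell$, then
$$\ell^{-d}\Big(\int_Ub\Big)^2\le e^{C\ell^2/\varepsilon}\int_Ub\,Kb .$$
Summing over a grid of cubes against the Gaussian upper bound on $K$ gives (2.3) with $\Xi=e^{C\ell^2/\varepsilon}$. Moreover $\kappa^{-1}\log\Xi\le C(\varepsilon/\tau+\tau)\to0$.

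**Lemma 2.6 (One Step).** *For $\mu\ne0$, the minimizer of (2.1) is the unique plan with first marginal $\mu$ of the form*
$$\gamma(x,y)=a(x)K(x,y)e^{-\kappa\psi(y)},\qquad\psi=u'(\nu)+v_n\in L^\infty.\tag{2.4}$$
*The map $T$ preserves mass and order, and it is nonexpansive in $L^1$.*

*Proof.* For bounded $\psi$, put $z=K(\mu/Ke^{-\kappa\psi})$ and let $S\psi$ be the pointwise solution $t$ of $t=u'(e^{-\kappa t}z)+v_n$. The map $S$ is nondecreasing in $\psi$ and in $\mu$. For a constant $R$ we have $z=e^{\kappa R}K(\mu/K1)$. Hence $S(R)\le R$ and $S(-R)\ge-R$ when $R$ is large. The iterates of $R$ therefore decrease to a fixed point, which yields (2.4).

By convexity of $u$, the value of (2.1) at any competitor $\gamma'$ exceeds its value at a plan (2.4) by at least $\kappa^{-1}\iint\gamma'\log(\gamma'/\gamma)$. This proves minimality and uniqueness.

Starting the iteration from a common $R$ shows that $T$ preserves order. Then, as in [10],
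$$\int(T\mu-T\mu')_+\le\int \big(T(\mu\vee\mu')-T\mu'\big)=\int(\mu-\mu')_+.\qquad\square$$

**Lemma 2.7 (Stationary States).** *If $t>u'(0)+\sup v$, then $T$ has fixed points converging uniformly to $(u')^{-1}(t-v)$.*

*Proof.* For $R^{-1}\le b\le R$, let $Sb$ be the pointwise solution $\beta$ of
$$u'(\beta\,Kb)+v_n+\kappa^{-1}\log\beta=t .$$
For fixed $n$ and large $R$, we have $R^{-1}\le Sb\le R$. Since $K$ is compact on $L^2$, Schauder's theorem gives a fixed point $b$. The plan $K\,b\otimes b$ has the form (2.4), and both its marginals equal $\rho=b\,Kb$. Thus $T\rho=\rho$.

Where $b\ge1$ we have $\rho\le C$. Applying (2.3) to $b\mathbf 1_{b\ge1}$ gives $Kb\le C\Xi$. Where $b\le1$ we have $\rho\ge1/C$, so $b\ge1/(C\Xi)$ everywhere. It follows that $Kb\ge1/(C\Xi^2)$ and $b\le C\Xi^2$. Therefore $\kappa^{-1}\log b\to0$ uniformly. $\square$

### 2.3. The Resolvent Problem

Suppose that $f$ and $u'(f)$ are bounded uniformly in $n$. By the two lemmas, $f$ lies in a $T$-invariant order interval whose elements obey uniform bounds of the same kind. If $u'(0)$ is finite, we take $0$ as its lower end.

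For $\lambda>0$, the contraction principle gives a unique $\mu=J_\lambda f$ in this interval with
$$\mu=\frac{\tau f+\lambda\nu}{\tau+\lambda},\qquad\nu=T\mu .\tag{2.5}$$
Put
$$g=\frac{\mu-\nu}\tau=\frac{f-\mu}\lambda .$$
We call such data, with $\lambda$ fixed and $f=f_n\neq0$, a *resolvent sequence*. The functions $\mu,\nu,\psi,g$ are uniformly bounded. For each $n$, both $\mu$ and $\nu$ are bounded away from zero.

**Lemma 2.8 (Symmetric Form).** *For a resolvent sequence, set*
$$B=(ae^{-\kappa\psi})^{1/2},\qquad\Phi=\psi+\kappa^{-1}\log B,\qquad s=K\,B\otimes B,\qquad D=\int g\Phi .$$
*Then $\gamma=se^{\kappa[\Phi]}$ and $B\,KB\le\sqrt{\mu\nu}$. Moreover,*
$$\int g\zeta=\frac1\tau\iint s\,\sinh(\kappa[\Phi])\,[\zeta]\qquad(\zeta\in L^\infty),\tag{2.6}$$
$$0\le D\le\int g\psi+o(1).\tag{2.7}$$

*Proof.* The formula for $\gamma$ follows from $a=Be^{\kappa\Phi}$ and $e^{-\kappa\psi}=Be^{-\kappa\Phi}$. Since $s(x,y)^2=\gamma(x,y)\gamma(y,x)$, Cauchy–Schwarz gives the bound on $B\,KB$. Symmetrizing $\tau\int g\zeta=\iint\gamma[\zeta]$ gives (2.6), and so $D\ge0$.

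By (2.3), $\int B\le\Xi\int KB\le C\Xi^2$, whence $\int\log_+B\le C\log\Xi$. Jensen's inequality gives
$$\int(\mu+\nu)\log B+\kappa\tau D=\iint\gamma\log\frac\gamma K\ge-C\log\Xi .$$
Thus $\int\mu\log_-B\le C\log\Xi+\kappa\tau D$. Since $-\mu/\lambda\le g\le C$, we get
$$D-\int g\psi=\kappa^{-1}\int g\log B\le o(1)+C\tau D,$$
which proves (2.7). $\square$

We recall two estimates from nonlinear semigroup theory. Let $T$ be a nonexpansive self-map of a closed convex subset of a Banach space, and let $\mathcal A=(I-T)/\tau$. The semigroup $S_t$ generated by $-\mathcal A$ has $\|\mathcal Af\|$-Lipschitz orbits, and by [23, 9] it satisfies
$$\|T^kf-S_{k\tau}f\|\le\sqrt k\,\tau\|\mathcal Af\|,\qquad\|J_\lambda^kf-S_{k\lambda}f\|\le2\sqrt k\,\lambda\|\mathcal Af\| .$$
Apply these to $J_{\lambda'}f$, for which $\mathcal AJ_{\lambda'}f=(f-J_{\lambda'}f)/\lambda'$. For $t\le t_0$ and $\tau,\lambda\le1$ we obtain
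$$\big\|T^{\lfloor t/\tau\rfloor}f-J_\lambda^{\lceil t/\lambda\rceil}f\big\|_1\le\|f-J_{\lambda'}f\|_1\Big(2+C(t_0)\frac{\sqrt\tau+\sqrt\lambda}{\lambda'}\Big).\tag{2.8}$$

This reduces the evolution to a static problem. The next two statements are proved in the Appendix.

**Proposition 2.9 (Reduction to Resolvents).** *Let $H$ be a Hamiltonian. Suppose that, along any subsequence, each resolvent sequence with $f_n\to\bar f$ in $L^1$ has the following properties. The densities $\nu$ are precompact in $L^1$. Each limit $\bar\nu$ satisfies $p(\bar\nu)\in H^1$ and, with $\bar g=(\bar f-\bar\nu)/\lambda$,*
$$\int\bar\nu H(x,\nabla\psi_{\bar\nu})-\int\bar g\psi_{\bar\nu}\le\int\bar\nu H(x,\nabla\zeta)-\int\bar g\zeta\qquad\text{for all }\zeta\in C^\infty(\overline\Omega).\tag{2.9}$$
*Then the schemes approximate* (E$_H$).

**Lemma 2.10 (The Flow Determines the Hamiltonian).** *Let $H$ and $H'$ be Hamiltonians that are differentiable along rays from $q=0$. If one sequence of schemes approximates both* (E$_H$) *and* (E$_{H'}$), *then $H=H'$ a.e.*

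## 3. The Diffusive Regime

### 3.1. Set-up

In this section Assumption 2.3 holds and $\tau^2=o(\varepsilon)$. Then $\ell=\sqrt\varepsilon$, $\kappa\tau\to0$, $\Xi$ is bounded, and
$$C^{-1}\ell^{-d}e^{-C|x-y|^2/\ell^2}\le K(x,y)\le C\ell^{-d}e^{-|x-y|^2/(C\ell^2)}.\tag{3.1}$$

Since $c$ is bounded and symmetric, the optimal entropic coupling of Lebesgue measure on $\Omega$ with itself is $\pi=K\,b\otimes b$, where $b$ is bounded and $b\,Kb=1$ (see [25]). By (2.3), $C^{-1}\le b\le C$, so $\pi$ also satisfies (3.1). Define the *Sinkhorn form* by
$$\Gamma_n(f,f')(x)=\frac2\varepsilon\int\pi\,[f]\,[f']\,dy,\qquad\mathcal E_n(f,f')=\int\Gamma_n(f,f').$$
We write a single argument when $f=f'$. For a matrix field $A$, let $\mathcal E_A(f)=\int|\nabla f|_A^2$ on $H^1(\Omega)$, and $\mathcal E_A=+\infty$ elsewhere.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold, with $\tau^2\ll\varepsilon\ll\tau$.*

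1. *Every subsequence has a further subsequence along which $\mathcal E_n$ $\Gamma$-converges in $L^2(\Omega)$ to $\mathcal E_A$, for some measurable symmetric $A$ with $C^{-1}I\le A\le CI$.*
2. *For any such matrix field $A$, the schemes approximate*
$$\partial_t\rho=\operatorname{div}\big(\rho\,A(x)\nabla(u'(\rho)+v)\big)\tag{3.2}$$
*if and only if $\mathcal E_n$ $\Gamma$-converges to $\mathcal E_A$.*

The matrix $A$ depends only on the costs and on $\varepsilon$. It is the same for all $\tau$, $u$ and $v$ in the theorem.

The proof reads (2.6) as a linear equation for $\Phi$ with unknown conductances. We show that these conductances are close to $\nu\pi$ in $L^1$. Such closeness alone would not exclude thin layers that block the flow. Proposition 3.4 rules these out.

### 3.2. $\Gamma$-convergence of the Sinkhorn Forms

Fix an even smooth mollifier $\eta$ that is positive exactly on the open unit ball. Put
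$$Gf(x)=\ell^{-d-1}\int_{|y-x|\le\ell}|[f]|\,dy,\qquad f^\ell=\frac{\eta_\ell*(f\mathbf 1_\Omega)}{\eta_\ell*\mathbf 1_\Omega}.$$
Convexity of $\Omega$ bounds the denominator from below, so
$$|f^\ell-f|\le C\ell\,Gf,\qquad|\nabla f^\ell|\le C\,Gf,\qquad(Gf)^2\le C\,\Gamma_n(f).\tag{3.3}$$
Integration along segments gives $\mathcal E_n(f)\le C\|\nabla f\|_2^2$.

Compactness results of the following kind are known [2]. We give a short proof by the method of [24].

**Proposition 3.2.** *Along a subsequence there is a symmetric field $C^{-1}I\le A\le CI$ such that the following hold for all $0\le\varphi\in C(\overline\Omega)$.*

(a) *If $f_n\to f$ in $L^2$ with $\mathcal E_n(f_n)$ bounded, then $f\in H^1$ and $\liminf\int\varphi\Gamma_n(f_n)\ge\int\varphi|\nabla f|_A^2$.*

(b) *For $\zeta\in C^\infty(\overline\Omega)$ there are $\zeta_n\to\zeta$ in $L^2$, independent of $\varphi$, with $\int\varphi\Gamma_n(\zeta_n)\to\int\varphi|\nabla\zeta|_A^2$.*

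*In particular, $\mathcal E_n$ $\Gamma$-converges to $\mathcal E_A$.*

*Proof.* For $i=1,\dots,d$ in turn, pass to a subsequence and choose $w_n^i\to x_i$ in $L^2$ with
$$\mathcal E_n(w^i_n)\to\inf\{\liminf\mathcal E_n(f_n):f_n\to x_i\}.$$
Comparison with $w_n^i+tf_n$ shows that $\mathcal E_n(w_n^i,f_n)\to0$ whenever $f_n\to0$ in $L^2$ with bounded energy. The functions $\Gamma_n(w_n^i,x_j)$ are bounded in $L^2$. Let $A_{ij}$ be their weak limits along a subsequence.

Let $f_n\to f$ be as in (a). By (3.3), $f\in H^1$. For Lipschitz $\varphi$, the product rule gives
$$\int\varphi\,\Gamma_n(w_n^i,f_n-f)=\mathcal E_n\big(w_n^i,\varphi(f_n-f)\big)+O(\|f_n-f\|_2)\to0 .$$
Also $\Gamma_n(w_n^i,f)-\sum_j\partial_jf\,\Gamma_n(w_n^i,x_j)\to0$ in $L^1$. This follows from Taylor's formula for smooth $f$, and by density in general. Hence
$$\Gamma_n(w_n^i,f_n)\rightharpoonup(A\nabla f)_i\quad\text{as measures on }\overline\Omega.\tag{3.4}$$
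In particular $\Gamma_n(w^i_n,w^j_n)\rightharpoonup A_{ij}$, so $A$ is symmetric. Applying (3.3) to $q\cdot w_n$ gives $A\ge C^{-1}I$.

For a continuous vector field $Y$, expand $\big([f_n]-Y(x)\cdot[w_n]\big)^2\ge0$ and use (3.4). This gives
$$\liminf\int\varphi\Gamma_n(f_n)\ge\int\varphi\,\big(2Y\cdot A\nabla f-|Y|_A^2\big).$$
The choice $f_n=q\cdot x$, $Y=q$ gives $A\le CI$. Letting $Y\to\nabla f$ in $L^2$ then proves (a).

For (b), take $\zeta_n=\zeta+\nabla\zeta\cdot(w_n-x)$. The difference $[\zeta_n]-\nabla\zeta(x)\cdot[w_n]$ tends to zero in $L^2(\pi/\varepsilon)$, so (3.4) applies. The last assertion follows by density of smooth functions in $H^1$. $\square$

### 3.3. A Priori Estimates

**Lemma 3.3 (Stability of Symmetric Scalings).** *For $B,\tilde B\in L^\infty_+$,*
$$\|B-\tilde B\|_1^2\le C\,\|B\,KB-\tilde B\,K\tilde B\|_1 .$$

*Proof.* Let $r=B-\tilde B$ and $E=\{r>0\}$. Integrate $B\,KB-\tilde B\,K\tilde B$ against $\mathbf 1_E-\mathbf 1_{E^c}$. The mixed terms cancel because $K$ is symmetric. What remains is
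$$\iint_{E^2\cup(E^c)^2}K\,|B\otimes B-\tilde B\otimes\tilde B|\ge\int r_+Kr_++\int r_-Kr_- .$$
Partition $\Omega$ by $O(\ell^{-d})$ cubes $U$ of side $\ell$. Then
$$C\int r_\pm Kr_\pm\ge\ell^{-d}\sum_U\Big(\int_Ur_\pm\Big)^2\ge C^{-1}\|r_\pm\|_1^2.\qquad\square$$

Now fix a resolvent sequence with $f_n\to\bar f$. By Lemma 2.8 and (2.3), $KB\le C$. Hence $B$ has bounded averages on balls of radius $\ell$. For a small fixed $\alpha>0$, the weight $\omega(x,y)=1+\alpha|x-y|^2/\ell^2$ therefore satisfies
$$\sup_y\int K(x,y)\,e^{2\omega}B(x)\,dx\le C_1.\tag{3.5}$$

The function $\gamma\log(\gamma/s)-\gamma+s$ is nonnegative. Its integral is at most $\kappa\tau D$, because $\iint s\le\iint\gamma$. Young's inequality $\gamma\omega\le\gamma\log(\gamma/s)-\gamma+se^\omega$ thus gives
$$\iint_E\gamma\,\omega\le\kappa\tau D+\iint_Es\,e^\omega\qquad(E\subset\Omega^2).\tag{3.6}$$

**Proposition 3.4 (Compactness).** *For each $\delta>0$ there are functions $\Psi_n$ such that:*

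1. *$\Psi_n-\psi_\nu^\delta\to0$ in $L^1$;*
2. *$\Psi_n=\Phi$ on $\{\nu>\delta\}$, except on a set of vanishing measure;*
3. *$G\Psi_n\le G_n'+G_n''$, with $G_n'$ bounded in $L^2$ and $G_n''\to0$ in $L^1$.*

*Consequently $\nu$ is precompact in $L^1$, and $\psi^\delta_{\bar\nu}\in H^1$ for each limit $\bar\nu$.*

*Proof.* Let $B_0=\delta/(2C_1)$ and $S=\{B<B_0,\ \nu>\delta\}$. For $E=\Omega\times S$, (3.5) gives
$$\iint_Ese^\omega\le\tfrac12\int_S\nu\le\tfrac12\iint_E\gamma\omega .$$
So (3.6) yields
$$\delta|S|\le\iint_{\Omega\times S}\gamma\,\omega\le2\kappa\tau D\to0.\tag{3.7}$$
Define
$$\Theta=\psi+\kappa^{-1}\log(B\vee B_0),\qquad\Psi_n=\Theta\vee\big(u'(\delta)+v_n+\kappa^{-1}\log B_0\big).$$
Property 1 holds because $\int B\le C$. Property 2 holds with exceptional set $S$.

Let $|x-y|\le\ell$. If the second term attains the maximum at $x$, then $[\Psi_n]\le[v_n]\le C\ell$. Otherwise $[\Psi_n]\le[\Theta]$, and either $B(x)\ge B_0$ or $x\in S$.

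*Case $B(x)\ge B_0$.* Suppose $t=\kappa[\Theta]>0$. Then $\kappa[\Phi]\ge t$ and
$$\gamma(x,y)=B(x)\,(B\vee B_0)(y)\,Ke^t\ge B_0^2Ke^t .$$
Therefore
$$s\,\kappa[\Phi]\sinh(\kappa[\Phi])=\tfrac12\gamma\,\big(1-e^{-2\kappa[\Phi]}\big)\,\kappa[\Phi]\ge B_0^2K\,t^2 .$$
The left side is nonnegative for all pairs and integrates to $\kappa\tau D$. Since $\tau/\kappa=\ell^2/2$,
$$\iint_{B(x)\ge B_0}K\,[\Theta]_+^2\le C_\delta\,\ell^2.\tag{3.8}$$

*Case $x\in S$.* Here $[\Theta]\le[\psi]$. Since $\nu=e^{-\kappa\psi}Ka$,
$$\kappa[\psi](x,y)=\log\frac{\nu(y)}{\nu(x)}-\log\int\frac{\gamma(z,x)}{\nu(x)}\,e^{(c(z,x)-c(z,y))/\varepsilon}\,dz .$$
By Jensen's inequality and Assumption 2.3, this is at most $C_\delta\int\gamma(z,x)\,\omega(z,x)\,dz$. Now (3.7) gives
$$\ell^{-d}\iint_{x\in S,\ |x-y|\le\ell}[\Theta]_+\le C_\delta\,\tau=o(\ell).\tag{3.9}$$

Exchanging $x$ and $y$ bounds the negative part of $[\Psi_n]$. Thus (3.8) and (3.9) prove property 3.

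By (3.3), $\Psi_n$ is precompact in $L^1$ and its limits lie in $H^1$. By property 1, $\nu\vee\delta$ is precompact for every $\delta$, and hence so is $\nu$. $\square$

From now on we assume $\nu\to\bar\nu$ in $L^1$ and $D\to\bar D$. Let
$$\Lambda=s\,\frac{\sinh(\kappa[\Phi])}{\kappa[\Phi]},\qquad\mathcal Q_n(\zeta)=\frac2\varepsilon\iint\Lambda\,[\zeta]^2 .$$
Here $\Lambda$ is the logarithmic mean of $\gamma(x,y)$ and $\gamma(y,x)$. Equation (2.6) reads $\int g\zeta=\frac2\varepsilon\iint\Lambda[\Phi][\zeta]$, so
$$\mathcal Q_n(\Phi)=D,\qquad-\tfrac12D\le\tfrac12\mathcal Q_n(\zeta)-\int g\zeta\quad(\zeta\in L^\infty).\tag{3.10}$$

**Proposition 3.5 (Conductances).** $\iint|\Lambda-\bar\nu(x)\pi|\,\omega\to0$.

*Proof.* For $r>0$, let $E=\{|\kappa[\Phi]|>r\}$. Then $\iint_Es\le\kappa\tau D/r^2\to0$. By (3.5) and Cauchy–Schwarz, $\iint_Ese^\omega\to0$, and by (3.6), $\iint_E\gamma\omega\to0$. Outside $E$ we have $|\gamma-s|\le(e^r-1)s$. Since $r$ is arbitrary, $\iint|\gamma-s|\omega\to0$.

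It follows that $B\,KB\to\bar\nu$ in $L^1$. Since $s\le\Lambda\le\frac12(\gamma(x,y)+\gamma(y,x))$, it also follows that $\iint|\Lambda-s|\omega\to0$.

Take a continuous $\tilde\nu$ on $\overline\Omega$ with $0\le\tilde\nu\le\|\bar\nu\|_\infty$, and put $\tilde B=\sqrt{\tilde\nu}\,b$. Then $\iint|K\tilde B\otimes\tilde B-\tilde\nu(x)\pi|\omega\to0$, and in particular $\tilde BK\tilde B\to\tilde\nu$ in $L^1$. By (3.5) and Lemma 3.3,
$$\iint|s-K\tilde B\otimes\tilde B|\,\omega\le C\|B-\tilde B\|_1\le C\|\bar\nu-\tilde\nu\|_1^{1/2}+o(1).$$
Let $\tilde\nu\to\bar\nu$ in $L^1$. $\square$

### 3.4. Convergence

Call $f$ *coarsely $L$-Lipschitz* if $|[f]|\le L(|x-y|+\ell)$. Such a function satisfies $[f]^2\le CL^2\varepsilon\,\omega$. This has three consequences:

- $\Gamma_n(f)\le CL^2$.
- Pairs with an endpoint in a set $Z$ contribute at most $CL^2|Z|$ to $\mathcal E_n(f)$.
- For fixed $L$, we may replace $\Lambda$ by $\bar\nu(x)\pi$ in $\mathcal Q_n(f)$, on any set of pairs, with error $o(1)$.

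Lemma A.1 provides such functions by truncation.

**Proposition 3.6 (Limsup Condition).** *For $\zeta\in C^\infty(\overline\Omega)$, we have $-\frac12\bar D\le\frac12\int\bar\nu|\nabla\zeta|_A^2-\int\bar g\zeta$.*

*Proof.* Take $\zeta_n$ from Proposition 3.2(b). Truncate it by Lemma A.1 with parameter $\sigma$, obtaining $\tilde\zeta_n\to\tilde\zeta$. Let $\vartheta$ be a weak-$*$ limit of $\Gamma_n(\tilde\zeta_n)$ in $L^\infty$. For continuous $0\le\varphi\le\|\bar\nu\|_\infty$,
$$\int\varphi\,\vartheta\le\int\varphi\,|\nabla\zeta|_A^2+C\sigma .$$
By approximation this holds for $\varphi=\bar\nu$. Hence $\lim\mathcal Q_n(\tilde\zeta_n)\le\int\bar\nu|\nabla\zeta|_A^2+C\sigma$.

The function $\tilde\zeta-\zeta$ is $CL$-Lipschitz and vanishes outside a set of measure $\sigma/L^2$, so $\|\tilde\zeta-\zeta\|_1\le C\sigma$. Insert $\tilde\zeta_n$ in (3.10) and let $\sigma\to0$. $\square$

**Proposition 3.7 (Liminf Condition).** *We have $p(\bar\nu)\in H^1$ and $\int\bar\nu|\nabla\psi_{\bar\nu}|_A^2\le\bar D$.*

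*Proof.* Fix $\delta$ and let $U=\{\bar\nu>\delta\}$. Truncate $\Psi_n$ by Lemma A.1, obtaining $\tilde\Psi_n\to\tilde\psi$. By Proposition 3.4, $\tilde\Psi_n=\Phi$ on $U$, except on a set of measure at most $\sigma/L^2+o(1)$. Also $\iint_{U\times U^c}\pi\omega\to0$, by (3.1) and the continuity of translations in $L^1$. Keeping only pairs of points of $U$ at which $\tilde\Psi_n=\Phi$, we find
$$D=\mathcal Q_n(\Phi)\ge\int_U\bar\nu\,\Gamma_n(\tilde\Psi_n)-C\sigma-o(1).$$

By Proposition 3.2(a), every weak-$*$ limit of $\Gamma_n(\tilde\Psi_n)$ is at least $|\nabla\tilde\psi|_A^2$. Moreover $\nabla\tilde\psi=\nabla\psi^\delta_{\bar\nu}$ outside a set of measure at most $\sigma$. Letting $\sigma\to0$ gives
$$\int_U\bar\nu\,|\nabla\psi^\delta_{\bar\nu}|_A^2\le\bar D .$$
In particular $\nabla p(\bar\nu\vee\delta)=\mathbf 1_U\,\bar\nu\,(\nabla\psi^\delta_{\bar\nu}-\nabla v)$ is bounded in $L^2$ uniformly in $\delta$. Let $\delta\to0$. $\square$

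*Proof of Theorem 3.1.* Part 1 is Proposition 3.2. Along a subsequence given by that proposition, (2.7) yields $\bar D\le\int\bar g\psi_{\bar\nu}$. Together with Propositions 3.6 and 3.7, this proves (2.9) for $H=\frac12|q|_A^2$. By Proposition 2.9, this subsequence of schemes approximates (3.2).

For part 2, take any subsequence and extract a further one as above, with matrix $A'$. If $\mathcal E_n$ $\Gamma$-converges to $\mathcal E_A$, then $\mathcal E_{A'}=\mathcal E_A$. Testing with the functions (A.2) gives $A'=A$, so the schemes approximate (3.2). Conversely, if the schemes approximate (3.2), then $A'=A$ by Lemma 2.10. The subsequence was arbitrary, so the whole sequence $\Gamma$-converges to $\mathcal E_A$. $\square$

## 4. Finsler Costs and the Threshold $\varepsilon\sim\tau^2$

### 4.1. Set-up

**Assumption 4.1 (Finsler Cost).** Assumption 2.3 holds, and there are norms $\|\cdot\|_x$, depending continuously on $x\in\overline\Omega$, such that for every $R$
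$$\sup_{|x-y|\le R\ell}\big|c(x,y)-\|x-y\|_x^2\big|=o(\ell^2).$$

An example is $c(x,y)=\|x-y\|^2_{(x+y)/2}$.

Let $\mathcal B_x$ be the unit ball of $\|\cdot\|_x$, and let $\|\cdot\|_{x,*}$ be the dual norm. Define
$$H_0=\tfrac12\|q\|_{x,*}^2,\qquad H_\theta=\frac\theta2\log\frac{\int_{\mathbb R^d}e^{(2q\cdot z-\|z\|_x^2)/\theta}dz}{\int_{\mathbb R^d}e^{-\|z\|_x^2/\theta}dz}\quad(0<\theta<\infty),$$
$$H_\infty=\tfrac12|q|_{A_{\rm BL}}^2,\qquad A_{\rm BL}(x)=\frac{d+2}{|\mathcal B_x|}\int_{\mathcal B_x}zz^{\top}dz .$$
Equation (E$_{H_0}$) is the gradient flow equation of $F$ for the Finsler metric; see [26] for the heat flow. The matrix $A_{\rm BL}$ is the inverse of the Binet–Legendre metric [22].

**Theorem 4.2.** *Let Assumptions 2.1 and 4.1 hold, with $\varepsilon=o(\tau)$.*

1. *If $\varepsilon/\tau^2\to\theta\in[0,\infty]$, the schemes approximate* (E$_{H_\theta}$).
2. *If every norm $\|\cdot\|_x$ is Euclidean, the schemes approximate* (E$_{H_0}$). *Otherwise they do so if and only if $\varepsilon=o(\tau^2)$.*

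### 4.2. The Case $\theta=\infty$

Let $\tilde B(x)=(\int e^{-\|z\|_x^2}dz)^{-1/2}$. Then $\tilde BK\tilde B\to1$ in $L^1$, so $b\to\tilde B$ in $L^1$ by Lemma 3.3. Hence $\ell^d\pi(x,x+\ell z)$ converges to $\tilde B(x)^2e^{-\|z\|_x^2}$ in measure, under a Gaussian bound.

The quotients $(w_n^i(x+\ell z)-w_n^i(x))/\ell$ are bounded in $L^2_{\rm loc}(\Omega\times\mathbb R^d)$ and converge to $z_i$ in distributions. Therefore every matrix produced by Proposition 3.2 equals
$$A(x)=2\tilde B(x)^2\int zz^\top e^{-\|z\|_x^2}\,dz=A_{\rm BL}(x).$$
The last equality follows by integrating over level sets of the norm. Theorem 3.1 now applies.

### 4.3. The Case $\theta<\infty$

Here $\tau\le\ell\le C\tau$. We verify the hypothesis of Proposition 2.9. Define
$$\mathcal H_n\zeta(x)=\frac1{\kappa\tau}\log\int\tau^{-d}e^{\kappa[\zeta]-c/\varepsilon}dy=\sup_P\int P\Big(\frac{[\zeta]}\tau-\frac{c+\varepsilon\log(\tau^dP)}{2\tau^2}\Big)dy,\tag{4.1}$$
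where $P$ ranges over probability densities on $\Omega$. The functional $\zeta\mapsto\int\mu\,\mathcal H_n\zeta-\int g\zeta$ is convex, and by (2.4) its derivative vanishes at $\psi$. Thus
$$\int\mu\,\mathcal H_n\psi-\int g\psi\le\int\mu\,\mathcal H_n\zeta-\int g\zeta.\tag{4.2}$$

Let
$$\hat H(x,q)=\sup_k\int k(z)\Big(q\cdot z-\tfrac12\|z\|_x^2-\tfrac\theta2\log k(z)\Big)dz,$$
where $k$ ranges over bounded, compactly supported probability densities. A fixed countable family of step functions gives the same supremum, and $\hat H(x,q)=H_\theta(x,q)+\hat H(x,0)$.

**Upper bound.** Let $\zeta$ be smooth and put $y=x-\tau z$. After multiplication by $\varepsilon/\tau^2$, the exponent in (4.1) converges locally uniformly to $2\nabla\zeta(x)\cdot z-\|z\|_x^2$, and it is bounded above by $C-|z|^2/C$. Hence
$$\mathcal H_n\zeta\le C,\qquad\limsup\mathcal H_n\zeta(x)\le\hat H(x,\nabla\zeta(x)).\tag{4.3}$$
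This uses dominated convergence if $\theta>0$ and Laplace's method if $\theta=0$.

**Compactness.** On $\Omega^2$ define
$$R(x,z)=\frac{\eta_\tau(x-z)}{\eta_\tau*\mathbf 1_\Omega(x)},\qquad N(x,y)=\int_\Omega\frac{R(x,z)R(y,z)}{\int_\Omega R(y',z)\,dy'}\,dz .$$
The kernel $N$ is symmetric and Markov. It is bounded by $C\tau^{-d}$ and supported in $\{|x-y|\le2\tau\}$. Away from a $4\tau$-neighbourhood of $\partial\Omega$, it equals $(\eta*\eta)_\tau(x-y)$.

Taking $P=N(x,\cdot)$ in (4.1) gives
$$\psi-N\psi-C\tau\le\tau\mathcal H_n\psi\le C.\tag{4.4}$$
Since $\mu=\nu+\tau g$, inequality (4.2) with $\zeta=0$ yields $\int\nu\,\mathcal H_n\psi\le C$.

Write $p_n=p(\nu)$. Convexity of $u$ gives the pointwise inequality
$$\nu(x)\,[\psi]\ge[p_n]+\nu(x)\,[v_n].\tag{4.5}$$
For fixed $x$, let $\chi(y)=\operatorname{sign}(Np_n(x)-p_n(y))$ and choose
$$P(y)=N(x,y)\big(1+\tfrac12(\chi(y)-N\chi(x))\big).$$
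Then (4.1) and (4.5) give, for some constant $C_2$,
$$e_n:=\nu\,\mathcal H_n\psi-\frac{p_n-Np_n}\tau+C_2\ \ge\ \frac1{2\tau}\int N(x,y)\,|p_n(y)-Np_n(x)|\,dy\ \ge0 .$$
As $\int(p_n-Np_n)=0$, the integrals $\int e_n$ are bounded. The triangle inequality then gives $\iint N^{(2)}|[p_n]|\le C\tau$, where $N^{(2)}$ is the iterated kernel. In the interior, $N^{(2)}\ge C^{-1}\tau^{-d}$ for $|x-y|\le\tau$. By (3.3) at scale $\tau$, the bounded sequence $p_n$ is precompact in $L^1$. So is $\nu$.

**Lower bound.** Let $\nu\to\bar\nu$ a.e., and let $e_n\rightharpoonup e\ge0$ as measures on $\overline\Omega$. Since $\eta$ is even, $(p_n-Np_n)/\tau\to0$ in $\mathcal D'(\Omega)$.

Take $P(y)=\tau^{-d}k((x-y)/\tau)$, where $k$ has mean $w$. The functions $\tau^{-1}\int P[v_n]\,dy$ are bounded and converge to $w\cdot\nabla v$ in distributions. Hence (4.1) and (4.5) give, in $\mathcal D'(\Omega)$,
$$e-C_2\ge w\cdot\big(\nabla p(\bar\nu)+\bar\nu\nabla v\big)-\frac{\bar\nu}2\int k\,\big(\|z\|_x^2+\theta\log k\big)\,dz .$$
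Since $w\in\mathbb R^d$ is arbitrary, $\nabla p(\bar\nu)$ is a measure without singular part. It vanishes a.e. on $\{\bar\nu=0\}$. The supremum over countably many $k$ gives $e-C_2\ge\bar\nu\hat H(x,\nabla\psi_{\bar\nu})$. Thus $p(\bar\nu)\in H^1$ and
$$\liminf\int\nu\,\mathcal H_n\psi\ge\int\bar\nu\,\hat H(x,\nabla\psi_{\bar\nu}).$$
By (2.5), (4.4) and the convergence $\psi-N\psi\to0$ in $L^1$, the same bound holds with $\mu$ in place of $\nu$ on the left. Together with (4.2), (4.3) and Fatou's lemma, this proves (2.9).

*End of the proof of Theorem 4.2.* Part 1 is now proved. For a Euclidean norm, Gaussian integration gives $H_\theta=H_0$ for all $\theta\in[0,\infty]$. We conclude by passing to subsequences on which $\varepsilon/\tau^2$ converges.

Conversely, suppose that the schemes approximate (E$_{H_0}$) and that $\varepsilon/\tau^2\to\theta>0$ along a subsequence. By Lemma 2.10 and continuity, $H_0=H_\theta$. Then $H_0(x,\cdot)$ is $2$-homogeneous and smooth at the origin, hence quadratic. So every norm is Euclidean. $\square$

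## 5. The Fully Discrete Scheme

### 5.1. Discretization

A *mesh* is a finite partition of $\Omega$ into Borel cells $Q_i$ of positive volume, with nodes $x_i\in\overline\Omega$. Its size is $h=\max_i\sup_{x\in Q_i}|x-x_i|$. Put
$$c=|x_i-x_j|^2\ \text{ on }Q_i\times Q_j,\qquad v_n=v(x_i)\ \text{ on }Q_i .$$
By Lemma 2.6, $T\mu$ is constant on cells and depends only on the cell masses of $\mu$. This is the scheme of [8, Section 4], with the volumes $|Q_i|$ as weights.

A sequence of meshes is *quasi-uniform* if $|Q_i|\ge h^d/C$ and $|x_i-x_j|\ge h/C$ for $i\ne j$.

**Theorem 5.1.** *Let Assumption 2.1 hold, with $h\to0$ and $\varepsilon=o(\tau)$.*

1. *If $h=o(\sqrt\varepsilon+\tau)$, the schemes approximate (1.1), whatever the shape of the cells.*
2. *If the meshes are quasi-uniform and the schemes approximate (1.1), then $h=o(\sqrt\varepsilon+\tau)$.*

Part 1 follows from Theorem 4.2, since $\big|c-|x-y|^2\big|\le4h|x-y|+4h^2$. For example, $\varepsilon=h\sqrt\tau$ is admissible whenever $h^2=o(\tau)$.

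### 5.2. Unresolved Meshes Slow Down the Flow

For part 2, suppose that $\sqrt\varepsilon+\tau\le Ch$ along a subsequence. We may assume that $\varepsilon/h^2$ converges. The points $y_i=x_i/\sqrt\varepsilon$ are then uniformly separated.

Normalize $K=h^{-d}e^{-c/\varepsilon}$. On each cell, $h^{-d}(\int_{Q_i}b)^2\le\int_{Q_i}b\,Kb$. Hence (2.3) holds with bounded $\Xi$, and all of Section 2 applies. For a resolvent sequence,
$$s_{ij}:=\iint_{Q_i\times Q_j}s=h^{-d}\beta_i\beta_j\,e^{-|y_i-y_j|^2},\qquad\beta_i=\int_{Q_i}B\le Ch^d.\tag{5.1}$$

**Lemma 5.2 (Loss of Mobility).** *There is $\alpha\in(0,1)$, depending only on the meshes and on the sequence $\varepsilon$, such that for every resolvent sequence and every $\zeta\in C^\infty(\overline\Omega)$,*
$$\frac2\varepsilon\sum_{i,j}s_{ij}\big(\zeta(x_i)-\zeta(x_j)\big)^2\le(1-\alpha)\int\mu|\nabla\zeta|^2+o(1).$$

*Proof.* Let $k(y)=e^{-|y|^2}$ and $\sigma_i=\beta_i\nabla\zeta(x_i)$. We use Taylor's formula and the identity $2yy^\top k=kI+\frac12\nabla^2k$. The left side equals $h^{-d}(X-\frac12Y)+o(1)$, where
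$$X=\sum_{i,j}k(y_i-y_j)\,\sigma_i\cdot\sigma_j,\qquad Y=-\sum_{i,j}\sigma_i\cdot\nabla^2k(y_i-y_j)\,\sigma_j .$$
Separation gives $X\le C\sum|\sigma_i|^2$.

We bound $Y$ from below by Ingham's device [14]. Up to a positive constant,
$$Y=\int\hat k(\xi)\,\Big|\sum_j\xi\cdot\sigma_j\,e^{\mathrm i\xi\cdot y_j}\Big|^2d\xi .$$
Take a nonzero radial $0\le\phi\in C_c^\infty(\mathbb R^d)$. For each $R$, the Gaussian $\hat k$ dominates a positive multiple of $\phi(\cdot/R)$. Therefore
$$C_R\,Y\ge\sum_{i,j}\sigma_i\cdot M\big(R(y_i-y_j)\big)\sigma_j,\qquad M(y)=\int\phi(\xi)\,\xi\xi^\top e^{\mathrm i\xi\cdot y}d\xi .$$
The matrix $M(0)$ is a positive multiple of $I$, and $M$ decays rapidly. For large fixed $R$, the diagonal terms dominate. Thus $Y\ge C^{-1}\sum|\sigma_i|^2\ge2\alpha X$ for some $\alpha\in(0,1)$.

Finally, $B\,KB\le\sqrt{\mu\nu}$ gives
$$h^{-d}X\le\sum_{i,j}s_{ij}|\nabla\zeta(x_i)|^2\le\int\mu|\nabla\zeta|^2+o(1).\qquad\square$$

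*Proof of Theorem 5.1, part 2.* Fix a nonzero $\zeta\in C_c^\infty(\Omega)$ and $t_*>u'(0)+\sup v$. For small $\delta>0$, define $\rho_0$ by $\psi_{\rho_0}=t_*+\delta\zeta$, and put $I_0=\int\rho_0|\nabla\zeta|^2$. By Lemma 2.7, all the densities $\mu_k=J_\lambda^k\rho_0$ lie within $C\delta$ of $\rho_0$.

For real $a,b$,
$$2b\sinh a\le a\sinh a+b^2e^{2|b|}.$$
Indeed, $(2b-a)\sinh a$ is positive only if $a$ lies between $0$ and $2b$. In that case $(2b-a)a\le b^2$ and $\sinh(a)/a\le e^{2|b|}$.

Apply this with $a=\kappa[\Phi]$ and $b=\kappa\delta(\zeta(x_i)-\zeta(x_j))$ on $Q_i\times Q_j$, and integrate against $s/(\kappa\tau)$. For $i\ne j$ we have $\tau\le C|x_i-x_j|$, so $|b|\le C\delta|y_i-y_j|^2$. By (5.1), the factor $e^{2|b|}$ changes the sum in Lemma 5.2 by at most $C\delta$. For the resolvent step from $\mu_{k-1}$ to $\mu_k$, (2.6) therefore gives
$$2\delta\int g\zeta\le D+\delta^2\big((1-\alpha)I_0+C\delta\big)+o(1),$$
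with $C$ independent of $\lambda$, $k$ and $\delta$. Fix $\delta$ so small that the bracket is at most $I_1=(1-\alpha/2)I_0$.

By (2.7) and convexity, $0\le\lambda D\le F(\mu_{k-1})-F(\mu_k)+o(1)$. Let $X_k=\int\zeta(\rho_0-\mu_k)$. Summing over the steps gives
$$2\delta X_k\le F(\rho_0)-F(\mu_k)+k\lambda\delta^2I_1+o(1).$$
Local strong convexity of $u$ and conservation of mass give
$$-o(1)\le F(\rho_0)-F(\mu_k)\le\delta X_k-C^{-1}\|\mu_k-\rho_0\|_2^2 .$$
Hence
$$\limsup_nX_k\le k\lambda\,\delta I_1,\qquad\limsup_n\|J_\lambda\rho_0-\rho_0\|_2^2\le C\lambda .$$
In (2.8), let first $n\to\infty$, then $\lambda\to0$, then $\lambda'\to0$. We obtain
$$\limsup_n\int\zeta\,\big(\rho_0-\rho_n(t)\big)\le t\,\delta I_1 .$$

On the other hand, every weak solution of (1.1) with datum $\rho_0$ satisfies
$$\int\zeta(\rho_0-\rho_t)=\int_0^t\!\!\int\big(\rho\nabla v\cdot\nabla\zeta-p(\rho)\Delta\zeta\big)=t\,\delta I_0+o(t).$$
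Since $I_1<I_0$, no limit of this subsequence is a weak solution. $\square$

### 5.3. The Cartesian Grid

**Proposition 5.3 (Freezing).** *Divide $\Omega=(0,1)^d$ into $N^d$ equal cubes, with nodes at their centres. Let Assumption 2.1 hold, with $\tau^2\ll\varepsilon\ll\tau$ and $1/(N^2\varepsilon)\to r\in(0,\infty)$. Then the schemes approximate (3.2) with $A=\mathfrak m(r)I$, where*
$$\mathfrak m(r)=2r\,\frac{\sum_{k\in\mathbb Z}k^2e^{-rk^2}}{\sum_{k\in\mathbb Z}e^{-rk^2}} .$$

*Proof.* The function $K1$ converges in $L^1$ to a constant, so by Lemma 3.3 the same is true of $b$. Apply (3.4) with $f_n$ equal, on each cell, to the $j$-th coordinate of its node. By Cauchy–Schwarz we may replace $b$ by its limit.

Let $\pi_k$ be the probability on $\mathbb Z^d$ proportional to $e^{-r|k|^2}$, and let $W_n$ be the cell average of $w_n^i$. Using $\sum_k\pi_kk_j=0$, we obtain in $\mathcal D'(\Omega)$
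$$A_{ij}=\lim\,2r\sum_k\pi_kk_j\,N\big(W_n(x+k/N)-W_n(x)\big)=2r\sum_k\pi_kk_ik_j .$$
The tails of the sum are uniformly small because the energies are bounded. Theorem 3.1 concludes the proof. $\square$

The scheme thus follows the intended equation with its clock slowed by the factor $\mathfrak m(r)$. Poisson summation gives $\mathfrak m(r)+\mathfrak m(\pi^2/r)=1$. For $N=1024$, as in [8], the formula gives $\mathfrak m\approx0.999$ at $\varepsilon=10^{-6}$ and $\mathfrak m\approx0.003$ at $\varepsilon=10^{-7}$. The passage from an accurate flow to a frozen one takes a single decade of $\varepsilon$.

## Conclusion

For symmetric costs with quadratic bounds and $\tau^2\ll\varepsilon\ll\tau$, the limit of the entropic JKO scheme depends on the cost only through the Sinkhorn form. This explains both its tolerance of irregular meshes and its failure for non-Euclidean norms. Our results give no rates. They do not cover hard congestion constraints or $\varepsilon\sim\tau$, and the mesh condition is proved necessary only for quasi-uniform meshes.

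## Appendix A. Useful Results

The first lemma is a version of the truncation of Acerbi and Fusco [1].

**Lemma A.1 (Truncation).** *Let $f_n\to f$ in $L^1$, and let $Gf_n\le G_n'+G_n''$ with $G_n'$ bounded in $L^2$ and $G_n''\to0$ in $L^1$. For small $\sigma>0$ there are $L\ge1$, a subsequence, and coarsely $L$-Lipschitz functions $\tilde f_n$ converging uniformly to an $L$-Lipschitz $\tilde f$, such that*
$$L^2|\{\tilde f_n\ne f_n\}|\le\sigma,\qquad L^2|\{\tilde f\ne f\}|\le\sigma .$$

*Proof.* Let $\mathcal M$ be the Hardy–Littlewood maximal operator, with functions extended by zero. On a bounded convex domain, smooth functions satisfy
$$|[\phi]|\le C|x-y|\big(\mathcal M|\nabla\phi|(x)+\mathcal M|\nabla\phi|(y)\big).$$
Apply this to $f_n^\ell$ and use (3.3). We get
$$|[f_n]|\le(|x-y|+\ell)\big(m_n(x)+m_n(y)\big),\qquad m_n=C(Gf_n+\mathcal MGf_n).$$
By the maximal inequalities, $m_n\le m_n'+m_n''$ with $m_n'$ bounded in $L^2$ and $m_n''\to0$ in measure.

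Since $\sum_{k\ge0}4^k|\{m_n'>2^k\}|\le C$, some $k\le C/\sigma$ has $4^k|\{m_n'>2^k\}|\le\sigma/32$. Along a subsequence, $k$ is constant. On $\{m_n'\le2^k,\ m_n''\le1\}$, the function $f_n$ is coarsely $L$-Lipschitz with $L=2^{k+2}$. Extend it by McShane's formula for the metric $|x-y|+\ell\mathbf 1_{x\ne y}$. The Arzelà–Ascoli argument and Fatou's lemma give the remaining claims. $\square$

*Proof of Proposition 2.9.*

*Step 1: the limit resolvent equation.* By density, (2.9) holds for $\zeta\in H^1$. The functions $\psi^\delta_{\bar\nu}$ lie in $H^1$ and converge uniformly to $\psi_{\bar\nu}$. Their gradients converge to $\nabla\psi_{\bar\nu}$ in $L^2(\bar\nu)$. Inserting $\psi^\delta_{\bar\nu}+\zeta$ gives
$$\int\bar g\zeta\le\int\bar\nu\,\big(H(x,\nabla\psi_{\bar\nu}+\nabla\zeta)-H(x,\nabla\psi_{\bar\nu})\big).$$
The right side is a continuous convex function of $\nabla\zeta\in L^2(\bar\nu)$ that vanishes at $0$. The Hahn–Banach theorem gives a subgradient $\xi\in\partial_qH(x,\nabla\psi_{\bar\nu})$ that represents the left side. Testing with $\psi^\delta_{\bar\nu}$ and using convexity of $F$, we obtain
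$$\int\zeta(\bar f-\bar\nu)=\lambda\int\bar\nu\,\xi\cdot\nabla\zeta,\qquad F(\bar\nu)+\lambda\int\bar\nu\,\big(H(x,\nabla\psi_{\bar\nu})+H^*(x,\xi)\big)\le F(\bar f).\tag{A.1}$$
Here $H$ and its conjugate $H^*$ are nonnegative and grow quadratically.

*Step 2: compactness.* Put $f^j=\rho_0+1/j$. Along a diagonal subsequence, $J_\lambda^kf^j$ converges to some $\nu_{j,\lambda}^k$ for all $j,k$ and all rational $\lambda$. By (A.1), $\nu^1_{j,\lambda}\rightharpoonup f^j$ as $\lambda\to0$, and $F(\nu^1_{j,\lambda})\le F(f^j)$. Strict convexity of $u$ makes this convergence strong in $L^1$.

By (2.8) and nonexpansiveness, we can choose rational $\lambda_j\le1/j$ such that the step functions $\sigma_j(t)=\nu_{j,\lambda_j}^{\lceil t/\lambda_j\rceil}$ satisfy
$$\limsup_n\ \sup_{t\le j}\|\rho_n(t)-\sigma_j(t)\|_1\le C/j .$$
So $\rho_n$ and $\sigma_j$ converge locally uniformly to the same curve $\rho$. It is bounded by Lemma 2.7. It is continuous because
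$$\|T^kf^j-T^mf^j\|_1\le\|f^j-J_\lambda f^j\|_1\,\big(2+\tau|k-m|/\lambda\big).$$

*Step 3: the equation.* Sum (A.1) over the steps of $\sigma_j$. The fluxes $\sigma_j\xi_j$ and $\nabla p(\sigma_j)+\sigma_j\nabla v$ are bounded in $L^2$ on bounded time intervals. Pass to weak limits, using the joint convexity of $(\rho,m)\mapsto\rho H(x,m/\rho)$ and of its analogue for $H^*$. We get the first identity in (2.2), and
$$F(\rho_t)+\int_0^t\!\!\int\rho\,\big(H(x,\nabla\psi_\rho)+H^*(x,\xi)\big)\le F(\rho_0).$$

It remains to apply the chain rule, as in [3]. Let $F_\delta$ be the energy with $u'(s)$ replaced by $u'(s\vee\delta)$. By convexity, $F_\delta(\rho_{t+r})-F_\delta(\rho_t)$ lies between
$$\int\psi^\delta_{\rho_t}(\rho_{t+r}-\rho_t)\quad\text{and}\quad\int\psi^\delta_{\rho_{t+r}}(\rho_{t+r}-\rho_t).$$
Divide by $r$, integrate in time, and let $r\to0$, using $\psi^\delta_\rho\in L^2_{\rm loc}([0,\infty);H^1)$. Then let $\delta\to0$. This gives
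$$F(\rho_0)-F(\rho_t)=\int_0^t\!\!\int\rho\,\xi\cdot\nabla\psi_\rho .$$
Equality therefore holds in Young's inequality, so $\xi\in\partial_qH(x,\nabla\psi_\rho)$. $\square$

*Proof of Lemma 2.10.* Let $\rho_0$ be bounded and bounded away from zero, with $\psi_0=\psi_{\rho_0}$ Lipschitz. Some curve $\rho$ solves both equations with this datum. By (2.2) and convexity of $F$,
$$\int_0^t\!\!\int\rho\,\big(H(x,\nabla\psi_\rho)+H^*(x,\xi)\big)\le\int\psi_0(\rho_0-\rho_t)=\int_0^t\!\!\int\rho\,\xi\cdot\nabla\psi_0 .$$
So the averages of $\rho\xi$ and $\rho\nabla\psi_\rho$ over $(0,t)$ are bounded in $L^2$. As $t\to0$, the second converges weakly to $\rho_0\nabla\psi_0$. By convexity and lower semicontinuity, every weak limit $\rho_0\bar\xi$ of the first satisfies $\bar\xi\in\partial_qH(x,\nabla\psi_0)$. Hence
$$\lim_{t\to0}\frac1t\int\psi_0(\rho_0-\rho_t)=\int\rho_0\,R_H(x,\nabla\psi_0),\qquad R_H(x,q)=\frac{d}{dr}H(x,rq)\Big|_{r=1}.$$
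The same holds for $H'$.

For a ball $U\Subset\Omega$ and $q\in\mathbb R^d$, take $\psi_0=t_*+\zeta_k$, with $t_*$ large and
$$\zeta_k(x)=\min\{\operatorname{dist}(q\cdot x,\mathbb Z/k),\ \operatorname{dist}(x,\Omega\setminus U)\}.\tag{A.2}$$
These functions are uniformly Lipschitz and tend to zero. Their gradients vanish outside $U$ and equal $\pm q$ on $U$, up to a set of vanishing measure. Since $R_H$ and $R_{H'}$ are even,
$$\int_U(u')^{-1}(t_*-v)\,(R_H-R_{H'})(x,q)\,dx=0 .$$
Thus $R_H=R_{H'}$ a.e., and integration along rays gives $H=H'$. $\square$

## References

[1] E. Acerbi and N. Fusco, *Semicontinuity problems in the calculus of variations*, Arch. Rational Mech. Anal. 86 (1984).

[2] R. Alicandro, N. Ansini, A. Braides, A. Piatnitski and A. Tribuzio, *A Variational Theory of Convolution-Type Functionals*, Springer, 2023.

[3] H. W. Alt and S. Luckhaus, *Quasilinear elliptic-parabolic differential equations*, Math. Z. 183 (1983).

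[4] A. Baradat and S. Cherf, *A convergence rate for the entropic JKO scheme*, arXiv:2604.08283.

[5] A. Baradat, A. Hraivoronska and F. Santambrogio, *Using Sinkhorn in the JKO scheme adds linear diffusion*, arXiv:2502.12666.

[6] A. Braides, *Local Minimization, Variational Evolution and Γ-Convergence*, Springer, 2014.

[7] H. Brezis and A. Pazy, *Convergence and approximation of semigroups of nonlinear operators in Banach spaces*, J. Funct. Anal. 9 (1972).

[8] G. Carlier, V. Duval, G. Peyré and B. Schmitzer, *Convergence of entropic schemes for optimal transport and gradient flows*, SIAM J. Math. Anal. 49 (2017).

[9] M. G. Crandall and T. M. Liggett, *Generation of semi-groups of nonlinear transformations on general Banach spaces*, Amer. J. Math. 93 (1971).

[10] M. G. Crandall and L. Tartar, *Some relations between nonexpansive and order preserving mappings*, Proc. Amer. Math. Soc. 78 (1980).

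[11] Y. Deng, Y. Gao and L. Wang, *Homogenization of time-discrete gradient flows*, arXiv:2607.25206.

[12] A. Hraivoronska and F. Santambrogio, *Convergence of the fully discrete JKO scheme*, arXiv:2504.13513.

[13] A. Hraivoronska and O. Tse, *Diffusive limit of random walks on tessellations via generalized gradient flows*, arXiv:2202.06024.

[14] A. E. Ingham, *Some trigonometrical inequalities with applications to the theory of series*, Math. Z. 41 (1936).

[15] M. Jacobs, I. Kim and J. Tong, *The $L^1$-contraction principle in optimal transport*, arXiv:2006.09557.

[16] R. Jordan, D. Kinderlehrer and F. Otto, *The variational formulation of the Fokker–Planck equation*, SIAM J. Math. Anal. 29 (1998).

[17] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer and L. Tamanini, *The Riemannian geometry of Sinkhorn divergences*, arXiv:2405.04987.

[18] F. Léger and M. Sylvestre, *A comparison principle for variational problems: with application to optimal transport*, arXiv:2506.18884.

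[19] J. Maas, *Gradient flows of the entropy for finite Markov chains*, J. Funct. Anal. 261 (2011).

[20] N. F. Marshall and R. R. Coifman, *Manifold learning with bi-stochastic kernels*, IMA J. Appl. Math. 84 (2019).

[21] D. Matthes and B. Söllner, *Discretization of flux-limited gradient flows: Γ-convergence and numerical schemes*, arXiv:1910.09843.

[22] V. S. Matveev and M. Troyanov, *The Binet–Legendre metric in Finsler geometry*, Geom. Topol. 16 (2012).

[23] I. Miyadera and S. Ôharu, *Approximation of semi-groups of nonlinear operators*, Tôhoku Math. J. 22 (1970).

[24] F. Murat and L. Tartar, *H-convergence*, in Topics in the Mathematical Modelling of Composite Materials, Birkhäuser, 1997.

[25] M. Nutz, *Introduction to Entropic Optimal Transport*, lecture notes, Columbia University, 2021.

[26] S. Ohta and K.-T. Sturm, *Heat flow on Finsler manifolds*, Comm. Pure Appl. Math. 62 (2009).

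[27] G. Peyré, *Entropic approximation of Wasserstein gradient flows*, SIAM J. Imaging Sci. 8 (2015).
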